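\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\var}{{\rm var}}
\newcommand{\ISB}{{\rm ISB}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\F}{\mathcal F_s}
\newcommand{\Hn}{\mathcal H_n}

\title{Bandwidth selection for Big Data with limited memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BU} compared bagging and binning as ways of cross-validating a kernel density estimator on a very large sample. We ask how accurately any method can choose the bandwidth if it reads the $n$ observations $p$ times and retains only $B$ bits from one observation to the next. We treat the Gaussian kernel and univariate independent data, and random bits are free. One pass and slightly more than $\log^2n$ bits suffice to nearly minimize the leave-one-out criterion of the whole sample. This gives an asymptotically optimal bandwidth for every square integrable density. Over a Sobolev class of known smoothness $s>2$, we find the minimax relative error up to logarithmic factors in the memory. It is governed by the product $pB$, and is attained by bagging random sketches over consecutive subsamples. If $s>9/2$, the Fan--Marron efficiency bound is reached in one pass whenever $B/\log n\to\infty$. If $17/4<s<9/2$, the root-$n$ rate is still possible, but attaining it uniformly requires $pB$ of order at least $n^{(9-2s)/(2s-4)}$. Methods that ignore the order of the data, including binning and bagging with random subsamples, need $pB$ to be a power of $n$ to attain any polynomial rate uniformly.
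\end{abstract}

\section{Introduction}\label{intro}

Cross-validation chooses a smoothing parameter by asking how well each observation is predicted by the others. In kernel density estimation its least squares version is due to \citet{Rudemo} and \citet{Bowman}. Its main attraction is the theorem of \citet{Stone}: the selected bandwidth is asymptotically as good as the best one for every bounded density, however irregular.

The method has two drawbacks. The first is statistical, since its relative error for smooth densities is of order $n^{-1/10}$ \citep{HM87}. This cannot be improved when only two derivatives are assumed \citep{HM91}. With more smoothness, the selectors of \citet{Chiu} and \citet{HSJM} attain the rate $n^{-1/2}$, with the smallest possible variance, found by \citet{FM}. The smoothness needed to estimate the relevant functional at this rate is $17/4$ \citep{BR}. The second drawback is computational. The criterion involves every pair of observations, so the data, or a fine histogram of them, have to be kept at hand.

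Subsampling addresses both drawbacks. It underlies partitioned cross-validation \citep{Marron,BH} and bagged cross-validation \citep{HR}. \citet{BU} analysed bagging with a finite number of subsamples, and showed that this computational restriction changes the order of the variance. They also found that binning, its usual competitor, can need a very large number of bins. Their comparison of two algorithms leads to a question about all algorithms: what accuracy is possible when the sample is too large to be stored?

The current paper answers this question for methods that read the data $p$ times with $B$ bits of memory and free random bits. For the Gaussian kernel, our contributions are the following.

(i) We show that the leave-one-out criterion of the full sample can be nearly minimized in one pass with polylogarithmic memory. The conclusion of Stone's theorem, for mean integrated squared error and in probability, then holds for every square integrable density.

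(ii) Over a Sobolev class of known smoothness $s>2$, we find the minimax relative error as a function of $n$, $p$ and $B$, up to logarithmic factors in $B$. The lower bound covers all algorithms and any number of passes.

(iii) We identify a second smoothness threshold, $9/2$. Above it, efficient selection needs barely more than $\log n$ bits. Between $17/4$ and $9/2$, the root-$n$ rate needs $pB$ to be a power of $n$, which we determine.

(iv) We prove that it matters how the subsamples are formed. Consecutive subsamples give polynomial accuracy with logarithmic memory in one pass. No method that ignores the order of the data can do so.

The upper bounds combine partitioning and the Fourier form of cross-validation \citep{Chiu} with the random sign sketch of \citet{AMS}. Sketches of kernel distances were studied by \citet{PT}. \citet{QL} consider the memory needed for a one-pass curve estimate, as opposed to its bandwidth.

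The main difficulty is the lower bound. Classical streaming bounds \citep{IW,CR} rely on an unfavourable ordering of the data, and by (iv) the bounds they suggest are false for a random sample. Bounds for random samples are given by \citet{CMVW} and \citet{DGKR}, and \citet{SVZ} treat testing from separate machines. For detecting a perturbation of relative size $\rho$ on $k$ cells, the one-pass bound of \citet{DGKR} that applies when $n>k$ requires of order $k/(n\rho^2)$ bits. We need the square of this quantity, and obtain it for any number of passes. The idea is to redraw the perturbation on shorter and shorter stretches of the sample until the null distribution is reached. Each step is then a two-party correlation problem, to which an inequality of \citet{HLPS} applies.

\section{Methodology}\label{sec:meth}

The observations $X_1,\ldots,X_n$ are independent with density $f$ and characteristic function $\varphi$. Let $K$ be the standard normal density, $K_h(x)=K(x/h)/h$ and $R(g)=\int g^2$. The estimator $\hat f_h(x)=n^{-1}\sum_iK_h(x-X_i)$ has mean integrated squared error
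\begin{equation}\label{mise}
M(h)=\ISB(h)+\frac{R(K)}{nh}-\frac{R(K_h*f)}{n},\qquad
\ISB(h)=\frac1{2\pi}\int\bigl(1-e^{-h^2t^2/2}\bigr)^2|\varphi(t)|^2\dd t .
\end{equation}
We write $h_{n0}$ for the smallest minimizer of $M$. Let $\hat f_h^i$ be the estimator that omits $X_i$, and let $\hat\varphi$ be the empirical characteristic function. The leave-one-out criterion is
\begin{equation}\label{cv}
CV(h)=R(\hat f_h)-\frac2n\sum_{i=1}^n\hat f_h^i(X_i)
=\frac{2K(0)}{(n-1)h}-\frac1{2\pi}\int\kappa(ht)|\hat\varphi(t)|^2\dd t,
\end{equation}
where $\kappa(u)=2n(n-1)^{-1}e^{-u^2/2}-e^{-u^2}$. Its mean is $M(h)-R(f)$.

A \emph{$(p,B)$-selector} reads $X_1,\ldots,X_n$ in this order $p$ times, and maintains a state in $\{0,1\}^B$. The new state is any measurable function of the old state, the current observation, its position, the pass number and a random string $\omega$ that is independent of the data. The bandwidth is a function of the final state and $\omega$. Only the state is counted as memory. Appendix 1 explains how our selectors can do without a stored $\omega$ when the observations are of polynomial size.

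We now describe the basic statistic. Call $v$ a \emph{weight} if it is even, nonnegative, bounded and integrable. Write $\|v\|$ for its supremum, and put
\[
H(x)=\frac1{2\pi}\int v(t)e^{itx}\dd t,\qquad
Q(v)=\frac1{2\pi}\int v(t)|\varphi(t)|^2\dd t=E\{H(X_1-X_2)\}.
\]
Let $\psi$ have Fourier transform $v^{1/2}$, let $(e_l)$ be a real orthonormal basis of $L^2(\mathbb R)$, and let $(\xi_l)$ be independent uniform signs. Define
\[
G(x)=\sum_l\xi_l\int\psi(y-x)e_l(y)\dd y .
\]
A \emph{counter} for the points $x_1,\ldots,x_m$ is the running sum $Z=\sum_iG(x_i)$. It is a linear combination of the signs, so by Parseval's identity its moments for fixed points satisfy
\begin{equation}\label{ams}
E(Z^2)=\sum_{i,j}H(x_i-x_j),\qquad \var(Z^2)\le2\{E(Z^2)\}^2 .
\end{equation}
Thus one stored number estimates a sum over all pairs with bounded relative variance.

To bag this statistic, take $N$ consecutive subsamples of size $m\ge2$. On the $b$th of them run $S$ counters $Z_{b1},\ldots,Z_{bS}$, all with fresh signs, and define
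\begin{equation}\label{qhat}
\hat Q(v;m,N,S)=\frac1{NS}\sum_{b=1}^N\sum_{a=1}^S\frac{Z_{ba}^2-mH(0)}{m(m-1)} .
\end{equation}
The counters are cleared at the end of each subsample. Hence \eqref{qhat} needs $S+1$ registers whatever the value of $N$, and $O(\log n)$ bits per register will suffice.

The criterion \eqref{cv} is close to $-R(f)$ near its minimum, so estimating it with small relative error would not locate the minimum. We sketch its increments instead. Given $\epsilon$, let $h_j=n^{-1}(1+\epsilon)^j$ for $j=0,\ldots,J$, where $J$ is the first index with $h_J\ge n^{-1/6}$. Since $\kappa$ decreases on $[0,\infty)$, the function $v_j(t)=\kappa(h_jt)-\kappa(h_{j+1}t)$ is a weight. Put $d_j=(2\pi)^{-1}\int v_j|\hat\varphi|^2$.

For each $j<J$, run $\lceil8\log(2J/\epsilon)\rceil$ groups of $\lceil8/\epsilon^2\rceil$ counters with weight $v_j$ on the whole sample. Average $Z^2/n^2$ within each group, and let $\hat d_j$ be a median of these averages. The \emph{sketched cross-validation bandwidth} $\tilde h$ is the $h_j$ that minimizes
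\begin{equation}\label{scv}
\frac{2K(0)}{(n-1)h_j}+\sum_{i<j}\hat d_i .
\end{equation}

\section{Asymptotic results}\label{sec:asym}

The kernel is Gaussian throughout. We use one of two assumptions on the density.

\begin{assumption}\label{A1}
The density $f$ is square integrable.
\end{assumption}

\begin{assumption}\label{A2}
The density $f$ belongs to the class $\F$ defined by $\int|t|^{2s}|\varphi(t)|^2\dd t\le L$ and $R(f'')\ge1/L$. Here $s>2$ and $L$ are known, and $L$ exceeds a constant depending only on $s$.
\end{assumption}

The letters $c$ and $C$ denote positive constants that depend at most on $s$ and $L$, and $n$ is always sufficiently large. The first result needs no smoothness.

\begin{theorem}\label{th1}
Let $1/\log n\le\epsilon\le1/2$. The bandwidth $\tilde h$ is computed in one pass with $O(\epsilon^{-3}\log^2n\,\log\log n)$ bits, and has the following properties.

{\rm(a)} For every data set, with probability at least $1-\epsilon$,
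\[
CV(\tilde h)\le CV(h_j)+\frac{2\epsilon}{n-1}\left|\frac1{h_j}-\frac1{\tilde h}\right|+n^{-2}\qquad(j=0,\ldots,J).
\]

{\rm(b)} Under Assumption \ref{A1}, if $\epsilon\to0$, then $M(\tilde h)/M(h_{n0})=1+O_P(\epsilon)$.
\end{theorem}

No rescaling is involved, so there is no need for $h_{n0}$ to be of order $n^{-1/5}$. The counters are sums, and can be accumulated in any order or on different machines.

For the main result, define the minimax relative error
\[
\mathcal R(n,p,B)=\inf_{\hat h}\,\sup_{f\in\F}\bigl[E\{(\hat h/h_{n0}-1)^2\}\bigr]^{1/2},
\]
where the infimum is over all $(p,B)$-selectors. For $S\ge1$ let
\begin{equation}\label{rate}
r(n,S)=n^{-1/2}+\min\Bigl\{n^{-1/10},\,n^{-\frac{4(s-2)}{4s+1}}\Bigr\}
+\min\Bigl\{S^{-1/2},\,(n^2S)^{-\frac{s-2}{2s+1}}\Bigr\}.
\end{equation}

\begin{theorem}\label{th2}
Under Assumption \ref{A2}, for all $p,B\ge1$,
\begin{equation}\label{lower}
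\mathcal R(n,p,B)\ge c\,r(n,pB).
\end{equation}
If $B\ge C\log n$, and in the single case $s=9/2$ also $pB\ge\log^3n$, then
\begin{equation}\label{upper}
\mathcal R(n,p,B)\le C\,r(n,pB/\log n).
\end{equation}
The upper bound is attained by the bagged selector of Section \ref{sec:choos}.
\end{theorem}

The first two terms of \eqref{rate} are the error with unlimited memory. Their exponents are those of \citet{HM91} and \citet{BR}. The last term is the price of limited memory. It involves only the product $pB$, so passes and bits can be exchanged for one another.

Table \ref{tab1} gives some values. Very little memory already gives good accuracy, but the remaining improvement is expensive. For $s=3$, one pass with $O(\log n)$ bits gives the rate $n^{-2/7}$, whereas the best rate, $n^{-4/13}$, needs $pB$ of order at least $n^{2/13}$. For comparison, minimizing the mean squared error expression of \citet{BU}, which assumes three derivatives, gives $n^{-2/11}$.

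\begin{table}[h]
\centering
\caption{Minimax relative error, and the size of $pB$ needed to attain the unlimited-memory rate, up to a factor $\log n$.}\label{tab1}
\medskip
\begin{tabular}{lccc}
\hline
Smoothness & One pass, $C\log n$ bits & Unlimited memory & Required $pB$\\
\hline
$s=9/4$ & $n^{-1/11}$ & $n^{-1/10}$ & $n^{1/5}$\\
$s=3$ & $n^{-2/7}$ & $n^{-4/13}$ & $n^{2/13}$\\
$s=4$ & $n^{-4/9}$ & $n^{-8/17}$ & $n^{2/17}$\\
$s=17/4$ & $n^{-9/19}$ & $n^{-1/2}$ & $n^{1/9}$\\
$s=22/5$ & $n^{-24/49}$ & $n^{-1/2}$ & $n^{1/24}$\\
$s>9/2$ & $n^{-1/2}$ & $n^{-1/2}$ & $1$\\
\hline
\end{tabular}
\end{table}

Slightly more memory than the root-$n$ rate needs also gives the best constant.

\begin{theorem}\label{th3}
Suppose that Assumption \ref{A2} holds with $s>17/4$ and $s\ne9/2$. Let $\beta=\max\{0,(9-2s)/(2s-4)\}$. If $B/(n^\beta\log n)\to\infty$, there is a $(1,B)$-selector $\hat h$ such that, for each $f\in\F$,
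\begin{equation}\label{clt}
n^{1/2}\Bigl(\frac{\hat h}{h_{n0}}-1\Bigr)\to N(0,\sigma_f^2),\qquad
\sigma_f^2=\frac4{25}\left\{\frac{\int(f^{(4)})^2f}{R(f'')^2}-1\right\},
\end{equation}
in distribution. Conversely, $\mathcal R(n,p,B)=O(n^{-1/2})$ implies $\liminf pB/n^\beta>0$.
\end{theorem}

The variance $\sigma_f^2$ is the information bound of \citet{FM}. Efficiency can be combined with the reliability of cross-validation.

\begin{corollary}\label{cor}
Fix $s>9/2$ and $L$ as in Assumption \ref{A2}, and let $B/(\log^2n\,\log\log n)\to\infty$. There is a single $(1,B)$-selector $\hat h$ that satisfies \eqref{clt} for every $f\in\F$, and satisfies $M(\hat h)/M(h_{n0})\to1$ in probability for every square integrable $f$.
\end{corollary}

Finally, call a selector \emph{order invariant} if, for every data set, the distribution of its output is unchanged when the data are permuted. Binned cross-validation is order invariant. So is bagged cross-validation with subsamples drawn uniformly at random, whatever their size and number.

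\begin{theorem}\label{th4}
Under Assumption \ref{A2}, every order invariant $(p,B)$-selector satisfies
\[
\sup_{f\in\F}\bigl[E\{(\hat h/h_{n0}-1)^2\}\bigr]^{1/2}\ge c\,(pB)^{7/2-2s}.
\]
\end{theorem}

This bound does not decrease with $n$. When $s=5$, for example, an order invariant selector needs $pB$ of order at least $n^{1/13}$ to attain the root-$n$ rate. With consecutive subsamples, one pass and $O(\log n)$ bits are enough. Partitioning and random subsampling are statistically similar, but only partitioning allows the same memory to be reused within a pass.

\section{Choosing the subsample sizes}\label{sec:choos}

Differentiation of \eqref{mise} gives $\ISB'(h)=h^3\theta_f(h)$, where
\[
\theta_f(h)=\frac1{2\pi}\int t^4w(ht)|\varphi(t)|^2\dd t,\qquad w(u)=\int_1^2e^{-zu^2/2}\dd z .
\]
Lemma \ref{lem2} in Appendix 1 shows that $h_{n0}$ nearly solves $nh^5\theta_f(h)=R(K)$, and that it lies in $\Hn=[C_0^{-1}n^{-1/5},C_0n^{-1/5}]$ for a constant $C_0$. We therefore estimate $\theta_f(h)$ and solve this equation by iteration.

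We use a different subsample size in each frequency band. Short subsamples are dominated by sampling noise, while long ones leave few sketches to average. At frequency $k$ these effects balance when $m$ is of order $k^{2s+1}$.

Suppose that $S$ counters are available, and put $S_k=\min(S,k)$. Let $k_*$ be the largest real $k\le n^{1/5}$ with $k^{2s+1}\le nS_k^{1/2}$. Put $\nu=\min(2,2s-4)$ and $T=\lceil3/\nu\rceil$. Fix $\delta>0$ smaller than each positive number among $1/2$, $2s-4$, $2s-8$ and $|2s-9|$. Divide the sample into $T$ consecutive segments of size $\lfloor n/T\rfloor$, start from $h=n^{-1/5}$, and carry out the following steps on each segment in turn.

\begin{enumerate}
\item For each power of two $k\le k_*$, let $v_k$ be $t^4w(ht)$ restricted to $k/2\le|t|<k$. Extend the first band down to $0$. If $k_*=n^{1/5}$, extend the last band to $\infty$.
\item Assign to band $k$ its own stretch of
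$n_k=\lfloor cn\{k^{-\delta}+(k/k_*)^\delta+1/\log n\}\rfloor$
consecutive observations, with $c$ small enough for the stretches to fit in the segment.
\item On that stretch compute $\hat Q_k=\hat Q(v_k;m_k,N_k,S)$, where
\[
m_k=\min\bigl(n_k,\lceil2k^{2s+1}\rceil\bigr),\qquad N_k=\lfloor n_k/m_k\rfloor .
\]
\item Let $\hat\theta$ be the point of $[R(K)C_0^{-5},R(K)C_0^5]$ nearest to $\sum_k\hat Q_k$.
\item Replace $h$ by $\{R(K)/(n\hat\theta)\}^{1/5}$.
\end{enumerate}

The output $\hat h$ is the last value of $h$. Only one band is active at a time, so $S+O(1)$ registers suffice.

Reading a segment again with fresh signs has the same effect on \eqref{qhat} as adding counters. If $p\ge T$ we devote $\lfloor p/T\rfloor$ passes to each segment, and otherwise we use one pass. In either case $S$ can be taken of order $pB/\log n$. We never use $S>n^{1/5}$, since \eqref{rate} does not then improve in order.

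\section{Discussion}\label{sec:concl}

The memory needed to choose a bandwidth depends on what is asked of it. Asymptotic optimality is cheap for every square integrable density. The best rate of convergence is cheap when $s\ge9/2$, and needs $pB$ to be a power of $n$ when $2<s<9/2$.

The selector of Section \ref{sec:choos} relies on the observations arriving in random order, and should not be applied to a sorted file. The guarantee in Theorem \ref{th1}(a) holds for any order.

Several questions remain. The bounds in Theorem \ref{th2} differ by a factor $\log n$ in the memory, which is the length of a register. The subsample sizes depend on $s$, and we have not constructed an adaptive version. Our results concern memory and passes, and we make no claim about running time or finite sample performance. Lemma \ref{lem5} is a statement about testing a density, and may be useful for other quadratic functionals.

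\appendix

\section*{Appendix 1. Upper bounds}

This Appendix proves Theorem \ref{th1}, inequality \eqref{upper}, Theorem \ref{th3} and Corollary \ref{cor}. We first deal with finite precision, and then establish two lemmas.

Every weight used has $H(0)\le Cn$. Truncate each $G(X_i)$ to $[-n^{10},n^{10}]$ and round it to a multiple of $n^{-10}$. Conditionally on the data, Khintchine's inequality gives $E\{G(X_i)^8\}\le Cn^4$, so the change in $G(X_i)$ is $O(n^{-9})$ in $L^4$. Each $Z^2$ therefore changes by $O(n^{-6})$ in $L^2$. The running total in \eqref{qhat} and the current $h$ are rounded to the same precision. All registers then have $O(\log n)$ bits. By Markov's inequality, these errors are covered by the term $n^{-2}$ in Theorem \ref{th1}(a), except with probability $O(n^{-2})$. They are negligible in all other bounds, and we omit them from now on.

The string $\omega$ need not be stored if $\max_i|X_i|$ is at most a fixed power of $n$. For our weights, $\|\psi'\|_2$ and the total variation of $v^{1/2}$ are polynomially bounded, and hence so is $\sup_x|x\psi(x)|$. Replace $(e_l)$ by the normalized indicators of bins of width $n^{-A}$ covering $[-n^A,n^A]$. For large $A$, the part of $\psi(\cdot-X_i)$ that is lost has norm below any prescribed power of $n$, and $G$ is polynomially bounded without truncation. Formula \eqref{ams} needs only four-wise independent signs, and polynomially many such signs can be generated from $O(\log n)$ stored bits per counter \citep{AMS}.

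\begin{lemma}\label{lem1}
Let $v$ be a weight, $Q=Q(v)$ and $\zeta=\int(H*f)^2f$. Under Assumption \ref{A1},
\begin{equation}\label{zeta}
\zeta\le Q\min\bigl[H(0),\ \|f\|_\infty\|v\|,\ \{R(f)\|v\|H(0)\}^{1/2}\bigr].
\end{equation}
The statistic $U_m=\{m(m-1)\}^{-1}\sum_{i\ne j\le m}H(X_i-X_j)$ satisfies
\begin{equation}\label{varU}
\var(U_m)\le4\zeta/m+4R(f)\|v\|H(0)/m^2 .
\end{equation}
Moreover,
\[
\hat Q(v;m,N,S)-Q=\frac2{Nm}\sum_{i=1}^{Nm}\{H*f(X_i)-Q\}+e,
\]
where $E(e)=0$ and
\begin{equation}\label{rem}
E(e^2)\le\frac CN\left[\frac{R(f)\|v\|H(0)}{m^2}+\frac1S\Bigl\{Q+\frac{H(0)}m\Bigr\}^2\right].
\end{equation}
\end{lemma}

\begin{proof}
Parseval's identity gives $R(H*f)\le\|v\|Q$, and the Cauchy--Schwarz inequality gives $\|H*f\|_\infty^2\le H(0)Q$. These imply \eqref{zeta}, using $\zeta\le\|f\|_2\|H*f\|_2\|H*f\|_\infty$ for the third bound.

The density of $X_1-X_2$ is at most $R(f)$, and $R(H)\le\|v\|H(0)$. In Hoeffding's decomposition $U_m-Q=2m^{-1}\sum_i\{H*f(X_i)-Q\}+U_m'$, the degenerate part therefore has variance at most $4R(f)\|v\|H(0)/m^2$. This proves \eqref{varU}.

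By \eqref{ams}, given the data, the summands in \eqref{qhat} are independent. Each has mean $U_m$, computed on its subsample, and variance at most $2\{U_m+H(0)/(m-1)\}^2$. Hence
\[
N\,E(e^2)\le\var(U_m')+\frac2S\bigl[\var(U_m)+\{Q+2H(0)/m\}^2\bigr].
\]
Now \eqref{rem} follows from \eqref{varU} and $\zeta\le H(0)Q$.
\end{proof}

\begin{lemma}\label{lem2}
Put $\Psi_f(h)=nh^5\theta_f(h)/R(K)$. There is $C_0$ such that the following hold uniformly over $f\in\F$. Every $h$ with $M(h)\le2M(h_{n0})$ lies in $\Hn$. For $h\in\Hn$ we have $2C_0^{-5}\le\theta_f(h)/R(K)\le C_0^5/2$, and
\begin{align}
\log\Psi_f(h)&=\{5+O(n^{-\nu/5})\}\log(h/h_{n0})+O(n^{-3/5}),\label{psi}\\
M(h)/M(h_{n0})-1&\ge c\log^2(h/h_{n0})-Cn^{-3/5}.\label{growth}
\end{align}
\end{lemma}

\begin{proof}
Since $|\varphi|\le1$, we have $\int(1+|t|)^{2s}|\varphi|^2\le C$. In particular $R(f)$, $R(f')$, $R(f'')$ and $\|f\|_\infty$ are bounded. Also $|1-w(u)|+|uw'(u)|\le C|u|^\nu$, so
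\begin{equation}\label{theta}
|\theta_f(h)-R(f'')|+|h\theta_f'(h)|\le Ch^\nu .
\end{equation}
It follows that $c\min(h,1)^4\le\ISB(h)\le Ch^4$. By \eqref{mise}, $M(h_{n0})$ is of order $n^{-4/5}$, and the first two assertions hold for large $C_0$.

Differentiating \eqref{mise} gives, on $\Hn$,
\begin{equation}\label{deriv}
hM'(h)=\frac{R(K)}{nh}\{\Psi_f(h)-1+O(h^3)\}.
\end{equation}
Thus $\Psi_f(h_{n0})=1+O(n^{-3/5})$. By \eqref{theta}, the derivative of $\log\Psi_f$ with respect to $\log h$ is $5+O(n^{-\nu/5})$, which proves \eqref{psi}. Inserting \eqref{psi} in \eqref{deriv} and integrating with respect to $\log h$ gives \eqref{growth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
We have $J=O(\epsilon^{-1}\log n)$, so there are $O(\epsilon^{-3}\log n\log\log n)$ counters. Fix the data. By \eqref{ams} and Chebyshev's inequality, a group average differs from $d_j$ by more than $\epsilon d_j$ with probability at most $1/4$. Hoeffding's inequality and a union bound show that, with probability at least $1-\epsilon/2$,
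\begin{equation}\label{rel}
|\hat d_j-d_j|\le\epsilon d_j\qquad(j<J).
\end{equation}

By \eqref{cv}, expression \eqref{scv} with $d_i$ in place of $\hat d_i$ equals $CV(h_j)$ plus a constant. Put
\[
x=CV(\tilde h)-CV(h_j),\qquad y=\frac{2K(0)}{n-1}\left|\frac1{h_j}-\frac1{\tilde h}\right|.
\]
The $d_i$ between $h_j$ and $\tilde h$ are nonnegative, and their sum is at most $|x|+y$. Since $\tilde h$ minimizes \eqref{scv}, inequality \eqref{rel} gives $x\le\epsilon(|x|+y)$. Hence $x\le\epsilon y/(1-\epsilon)$, which proves (a).

For (b), let $H_j$ correspond to $v_j$. Since $u\kappa'(u)$ is bounded, $\|v_j\|\le C\epsilon$. Also
\[
H_j(0)=\Bigl\{\frac{2nK(0)}{n-1}-R(K)\Bigr\}\Bigl(\frac1{h_j}-\frac1{h_{j+1}}\Bigr)\ge\frac{c\epsilon}{h_j}.
\]
Thus $\tau_j=R(f)\|v_j\|/H_j(0)=O(n^{-1/6})$ uniformly in $j$. We have $d_j=(1-1/n)U_n+H_j(0)/n$, with $U_n$ formed from $H_j$. By \eqref{zeta} and \eqref{varU},
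\[
\var(d_j)\le4\tau_j^{1/2}Q(v_j)\frac{H_j(0)}n+4\tau_j\frac{H_j(0)^2}{n^2}=O(n^{-1/12})\{E(d_j)\}^2 .
\]
Since $J\epsilon^{-2}n^{-1/12}\to0$, with probability tending to one $|\hat d_j-E(d_j)|\le3\epsilon E(d_j)$ for all $j$. Repeating the argument for (a), with $E(d_j)$ and $M$ in place of $d_j$ and $CV$, we obtain
\[
M(\tilde h)\le M(h_j)+\frac{C\epsilon}n\Bigl(\frac1{h_j}+\frac1{\tilde h}\Bigr)\qquad(j=0,\ldots,J).
\]
For $h=O(n^{-1/6})$, formula \eqref{mise} gives
\begin{equation}\label{mapprox}
M(h)=\{1+O(n^{-1/6})\}\{\ISB(h)+R(K)/(nh)\}.
\end{equation}
Therefore $M(\tilde h)\le\{1+O(\epsilon)\}\min_jM(h_j)$.

It remains to compare the grid with all $h>0$. The function $\ISB$ is increasing, and $\ISB(ah)\le a^4\ISB(h)$ for $a\ge1$. If $h_j\le h\le h_{j+1}$, then \eqref{mapprox} gives $M(h_j)\le\{1+O(\epsilon)\}M(h)$. If $h>h_J$, then $M(h)\ge\ISB(h_J)\ge\ISB(1)h_J^4$, so $M(h_J)\le\{1+O(n^{-1/6})\}M(h)$. If $h<1/n$, then $M(h)\ge R(K)-R(f)/n$, whereas $M(h_J)\to0$. This proves (b).
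\end{proof}

\begin{proof}[Proof of \eqref{upper}]
Define
\begin{equation}\label{q}
q=\frac{k_*^5}{nS_{k_*}^{1/2}}=\max_{1\le k\le n^{1/5}}\min\Bigl(k^{4-2s},\frac{k^5}{nS_k^{1/2}}\Bigr).
\end{equation}
Since $S_k^{-1/2}=\max(k^{-1/2},S^{-1/2})$, the number $q$ is the larger of the last two terms of \eqref{rate}. So $r(n,S)$ is of order $n^{-1/2}+q$.

Consider one segment, and condition on the current $h\in\Hn$, which is independent of that segment. For every band, including the extended ones,
\[
\|v_k\|\le Ck^4,\qquad H_k(0)\le Ck^5,\qquad Q(v_k)\le Ck^{4-2s}.
\]
We have $N_km_k\ge n_k/2$, $m_k\le3k^{2s+1}$ and $m_k^{-1}\le k^{-2s-1}+n_k^{-1}$. Lemma \ref{lem1} therefore gives
\begin{align}
\var(\hat Q_k)&\le\frac C{n_k}\Bigl(k^{8-2s}+\frac{k^9}{m_k}+\frac{m_kk^{8-4s}}S+\frac{k^{10}}{m_kS}\Bigr)\nonumber\\
&\le C\Bigl(\frac{k^{8-2s}}{n_k}+\frac{k^{9-2s}}{Sn_k}+\frac{k^{10}}{S_kn_k^2}\Bigr).\label{band}
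\end{align}
The $\hat Q_k$ are independent and unbiased. We sum the three terms of \eqref{band} over the powers of two $k\le k_*$.

The first sum is at most $C/n$ if $s>4$, because $n_k\ge cnk^{-\delta}$. If $s\le4$, it is at most $Ck_*^{8-2s+\delta}/n$, because $n_k\ge cn(k/k_*)^\delta$. This is at most $Cq^2$ provided that $nS_{k_*}\le k_*^{2s+2-\delta}$. When $k_*<n^{1/5}$ we have $nS_{k_*}=k_*^{2s+1}S_{k_*}^{1/2}\le k_*^{2s+3/2}$, and otherwise $nS_{k_*}\le k_*^6$. The condition holds in both cases by the choice of $\delta$.

The second sum is at most $C/(Sn)$ if $s>9/2$. If $s=9/2$, it is at most $C\log^2n/(Sn)\le C/n$. If $s<9/2$, it is at most $Ck_*^{9-2s}/(Sn)\le Cq^2$, since $k_*^{2s+1}\ge n$.

The third sum is at most $Cq^2$, since $k^{10}/S_k\le(k/k_*)^9k_*^{10}/S_{k_*}$.

The omitted frequencies contribute a bias of at most $Ck_*^{4-2s}=Cq$ when $k_*<n^{1/5}$, and there are none otherwise. Step 4 does not increase the error. Hence
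\[
E[\log^2\{\hat\theta/\theta_f(h)\}]\le Cr(n,S)^2 .
\]
If $h'$ is the value produced in Step 5, then $h'/h=\{\Psi_f(h)\hat\theta/\theta_f(h)\}^{-1/5}$. By \eqref{psi},
\begin{equation}\label{iter}
\log\frac{h'}{h_{n0}}=O(n^{-\nu/5})\log\frac h{h_{n0}}-\frac15\log\frac{\hat\theta}{\theta_f(h)}+O(n^{-3/5}).
\end{equation}
After $T$ iterations the starting error contributes $O(n^{-3/5})$. Since $\hat h$ and $h_{n0}$ both lie in $\Hn$, this proves \eqref{upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
The converse follows from \eqref{lower}, which is proved in Appendix 2. For the direct part take $S$ of order $\min(B/\log n,n^{1/5})$. Since $\beta<1/9$, we have $S/n^\beta\to\infty$, and so $q=o(n^{-1/2})$.

Let $k_0$ be a power of two of order $S^{1/20}$. Modify the selector by replacing every $n_k$ with $\lfloor\eta n_k\rfloor$ and shortening the segments accordingly, where $\eta\to0$ and $\eta\ge1/\log n$. This multiplies the bound \eqref{band} by at most $C\eta^{-2}$. In the last iteration, replace the bands below $k_0$ by the single band $|t|<k_0$. Give this band all the $n\{1-o(1)\}$ unused observations, in subsamples of size $m=\lceil S^{1/2}\rceil$.

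By \eqref{iter}, the earlier iterations contribute $O_P(\eta^{-1}n^{-1/2-\nu/5}+n^{-3/5})=o_P(n^{-1/2})$ to $\log(\hat h/h_{n0})$. In the last iteration, the frequencies above $k_0$ contribute a mean squared error of at most
\[
C\eta^{-2}\{k_0^{8-2s+\delta}n^{-1}+(Sn)^{-1}+q^2\}.
\]
This is $o(n^{-1})$ if $\eta\to0$ slowly enough. For the band $|t|<k_0$, inequality \eqref{rem} gives
\[
E(e^2)\le\frac Cn\Bigl(\frac{k_0^9}m+\frac mS+\frac{k_0^{10}}{mS}\Bigr)=o(n^{-1}).
\]
Its function $H*f$ has Fourier transform $t^4w(ht)\varphi(t)$ on $|t|<k_0$, and zero elsewhere. It thus converges to $f^{(4)}$ in $L^2$, uniformly over $h\in\Hn$. Since $f$ is bounded and $E\{f^{(4)}(X_1)\}=R(f'')$,
\[
\hat\theta-\theta_f(h)=\frac2{Nm}\sum_i\{f^{(4)}(X_i)-R(f'')\}+o_P(n^{-1/2}),
\]
where the sum has $Nm\sim n$ terms. Now \eqref{clt} follows from \eqref{theta}, \eqref{iter} and the central limit theorem.
\end{proof}

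\begin{proof}[Proof of Corollary \ref{cor}]
Run the selectors $\tilde h$ and $\hat h$ of Theorems \ref{th1} and \ref{th3} side by side, with $\epsilon\to0$ slowly enough for the memory bound to hold. Return $\hat h$ if $|\log(\hat h/\tilde h)|\le\epsilon^{1/3}$, and $\tilde h$ otherwise. The output is always $\tilde h\{1+o(1)\}$. It is therefore asymptotically optimal, by Theorem \ref{th1}(b), \eqref{mapprox} and the properties of $\ISB$ used there. If $f\in\F$, then \eqref{growth} gives $\log(\tilde h/h_{n0})=O_P(\epsilon^{1/2})$, so the output is $\hat h$ with probability tending to one.
\end{proof}

\section*{Appendix 2. Lower bounds}

This Appendix proves \eqref{lower} and Theorem \ref{th4}. We need three lemmas. The first is due to \citet{HLPS}, with a better constant, and we include a proof along their lines for completeness.

\begin{lemma}\label{lem3}
Let $(U_i,V_i)$, $i=1,\ldots,d$, be independent pairs with correlation $\gamma\in[0,1/2]$. Suppose that they are all pairs of uniform signs, or all standard bivariate normal. One party holds $U$ and another holds $V$. Using private randomness, they exchange messages in a fixed order, with total length $b$ bits. Then the law of the transcript $\Pi$ is within total variation distance $\gamma b^{1/2}$ of its law when $U$ and $V$ are independent.
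\end{lemma}

\begin{proof}
Consider signs first. Write $I$ for mutual information in nats, and put $\Delta=I(U;V)-I(U;V\mid\Pi)$. The probability of a transcript given $(U,V)$ is a function of $U$ times a function of $V$. Hence independent inputs remain independent given $\Pi$. The Kullback--Leibler divergence of the law of $(U,V,\Pi)$ from its law under independence equals $I(U;V)$. By the chain rule, the divergence between the two laws of $\Pi$ is at most $\Delta$.

Let $d=1$. Given any initial part of the transcript, the law of $(U,V)$ is proportional to $(1+xu)(1+yv)(1+\gamma uv)$ for some $x,y\in[-1,1]$. When it is nondegenerate, its squared correlation is
\[
\gamma^2\frac{(1-x^2)(1-y^2)}{(1-\gamma^2x^2)(1-\gamma^2y^2)}\le\gamma^2 .
\]
Hold $y$ fixed. As functions of ${\rm pr}(U=1)$, the entropies of $V$ and $U$ have second derivatives whose ratio is this squared correlation. So $\gamma^2$ times the entropy of $U$, minus the entropy of $V$, is concave. By Jensen's inequality, the next message $W$ of the first party satisfies $I(W;V)\le\gamma^2I(W;U)$, conditionally on the past. This message reduces the conditional mutual information of $U$ and $V$ by exactly $I(W;V)$. The same holds for the second party. Summing over messages,
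\[
\Delta\le\gamma^2I(\Pi;U,V)=\gamma^2\{\Delta+I(\Pi;U\mid V)+I(\Pi;V\mid U)\}.
\]

For general $d$ let $D_i=(U_{<i},V_{>i})$. The chain rule gives $I(U;V\mid\Pi)\ge\sum_iI(U_i;V_i\mid\Pi,D_i)$. Given $D_i$, the variables $U_{>i}$ and $V_{<i}$ act as private randomness, so the case $d=1$ applies to $(U_i,V_i)$. Therefore
\[
\Delta\le\frac{\gamma^2}{1-\gamma^2}\sum_i\{I(\Pi;U_i\mid V_i,D_i)+I(\Pi;V_i\mid U_i,D_i)\}.
\]
By independence of the pairs, $I(\Pi;U_i\mid V_i,D_i)\le I(\Pi;U_i\mid U_{<i},V)$. These terms sum to at most $b\log2$, and so do the others by symmetry. Thus $\Delta\le2\gamma^2b$, and Pinsker's inequality completes the proof for signs.

For normal pairs, let each party form each input from a sum of $l$ signs, using a randomized quantile transformation to make it exactly standard normal. As $l\to\infty$ the joint law converges weakly to the required one, with fixed marginals. Approximating in $L^1$ by bounded continuous functions shows that $E\{g_1(U)g_2(V)\}$ converges for all bounded measurable $g_1,g_2$. Hence the probability of each transcript converges.
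\end{proof}

We next construct the densities. Fix a density $f_0$ that equals $1/4$ on $[-1,2]$ and whose square root is infinitely differentiable with compact support. Let $\chi$ be the derivative of a nonzero, nonnegative, smooth function that is supported in $(1/3,2/3)$ and symmetric about $1/2$, scaled so that $|\chi|\le1$. Its Fourier transform $\hat\chi$ has no zero in $[\pi,3\pi]$. For an integer $k\le n^{1/5}$ and $a\in[-1,1]^k$, define the density
\[
f_a(x)=f_0(x)+\frac14\sum_{j=1}^ka_j\chi(kx-j+1).
\]

\begin{lemma}\label{lem4}
If $\|a\|_2^2\le k^{1-2s}$, then $f_a\in\F$. Uniformly in $a$ and $h\in\Hn$,
\[
\theta_{f_a}(h)=\theta_{f_0}(h)+a^{\rm T}\Gamma_ha+O(n^{-1}),
\]
where $\Gamma_h$ is a symmetric matrix with eigenvalues in $[ck^3,Ck^3]$.
\end{lemma}

\begin{proof}
Let $g=f_a-f_0$ and $A(u)=\sum_ja_je^{iju}$. Then $|\hat g(ku)|=|\hat\chi(u)A(u)|/(4k)$, and $|A|^2$ integrates to $2\pi\|a\|_2^2$ over any period. Since $\hat\chi$ decreases rapidly, $\int|t|^{2s}|\hat g|^2$ is at most $k^{2s-1}\|a\|_2^2$ times a constant depending only on $s$. Also $R(f_a'')=R(f_0'')+R(g'')$. This proves the first assertion for large $L$.

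The quadratic term in $\theta_{f_a}(h)$ is
\[
\frac{k^3}{32\pi}\int u^4w(hku)|\hat\chi(u)|^2|A(u)|^2\dd u .
\]
Its upper bound follows in the same way. Its lower bound follows by restricting the integral to $[\pi,3\pi]$ and using $hk\le C_0$.

The cross term is $2\int g\,(W_h*f_0^{(4)})$, where $W_h$ is a mixture of centred normal densities with variances at most $2h^2$. It is $O(n^{-1})$, because $g$ is supported in $[0,1]$ and $f_0^{(4)}$ vanishes on $[-1,2]$.
\end{proof}

The next lemma is the main step. We write $\Phi$ for the standard normal distribution function.

\begin{lemma}\label{lem5}
Let $k\le n^{1/5}$ and $\rho>0$. Put $a_j=2\Phi(\rho\Theta_j)-1$, where $\Theta_1,\ldots,\Theta_k$ are independent standard normal variables. Compare the output of a $(p,B)$-selector on a sample from $f_0$ with its output on a sample from the random density $f_a$. The total variation distance between the two laws is at most
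\[
C\,\frac{n\rho^2}k\,\{\min(pB,k)\}^{1/2}.
\]
\end{lemma}

\begin{proof}
We first represent the sample through normal variables. Draw independent labels $\lambda_i\in\{0,\ldots,k\}$, with probability $1/(4k)$ for each nonzero value. If $\lambda_i=0$, draw $X_i$ from $f_0$ conditioned to lie outside $[0,1]$. If $\lambda_i=j\ge1$, put $Y_i=\rho\Theta_j+\varepsilon_i$, with independent standard normal errors $\varepsilon_i$, and draw $X_i$ from the density
\[
k\{1+{\rm sign}(Y_i)\chi(kx-j+1)\},\qquad(j-1)/k\le x<j/k .
\]
Given $\Theta$, this is a random sample from $f_a$. Using $Y_i=\varepsilon_i$ instead gives a random sample from $f_0$.

Let $N_j$ be the number of labels equal to $j$. Given the labels, the Kullback--Leibler divergence between these two laws of the $Y_i$ is
\[
\frac12\sum_{j=1}^k\{\rho^2N_j-\log(1+\rho^2N_j)\}\le\frac{\rho^4}4\sum_{j=1}^kN_j^2 .
\]
Its mean is at most $\rho^4n^2/k$. Pinsker's inequality gives the asserted bound with $k$ in place of the minimum.

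To obtain the bound with $pB$, define experiments $\mathcal E_\ell$ for $\ell=0,\ldots,\lceil\log_2n\rceil$. In $\mathcal E_\ell$, split the positions into consecutive blocks of length $2^\ell$, the last possibly shorter, and use an independent copy of $\Theta$ in each block. The final experiment is a sample from the random density $f_a$. In $\mathcal E_0$ the signs of the $Y_i$ are independent and uniform, so $\mathcal E_0$ is exactly a sample from $f_0$.

We compare $\mathcal E_\ell$ with $\mathcal E_{\ell+1}$, conditionally on the labels and on $\omega$. Call two blocks of $\mathcal E_\ell$ siblings if they form one block of $\mathcal E_{\ell+1}$. Let $N_\ell^*$ be the largest number of times that a nonzero label occurs in a block of $\mathcal E_\ell$.

Suppose that a nonzero label occurs $N\ge1$ times in such a block. The corresponding $Y_i$ are determined by their standardized sum, $\{N(1+\rho^2N)\}^{-1/2}\sum Y_i$, and their deviations from their average. The deviations are independent across blocks and labels, are independent of all the sums, and have the same law in both experiments.

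In $\mathcal E_\ell$ the standardized sums are independent standard normal variables. In $\mathcal E_{\ell+1}$ the only change is that two sums with the same label in sibling blocks become correlated. If their counts are $N$ and $N'$, the correlation is
\[
\frac{\rho^2(NN')^{1/2}}{\{(1+\rho^2N)(1+\rho^2N')\}^{1/2}}\le\gamma_\ell,\qquad\gamma_\ell=\rho^2N_\ell^* .
\]

Assume that $\gamma_\ell\le1/2$. Give the odd blocks to one party and the even blocks to another, and supply them with normal pairs whose correlation is either $0$ or $\gamma_\ell$. By mixing its input with private normal noise, the first party can reduce $\gamma_\ell$ to the value required for each pair. Everything else in their blocks can be generated privately. The resulting data follow $\mathcal E_\ell$ in the first case and $\mathcal E_{\ell+1}$ in the second.

The parties now run the selector, announcing its state at the end of every block in every pass. The transcript determines the output, and has at most $2pBn2^{-\ell}$ bits. By Lemma \ref{lem3}, the conditional distance between the two output laws is at most
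\[
2\rho^2N_\ell^*\,(pBn2^{-\ell})^{1/2}.
\]
If $\gamma_\ell>1/2$, this bound exceeds one and so holds trivially.

There are at most $n^2$ pairs of a block and a nonzero label, and each count $N$ satisfies $E(e^N)\le\exp(2^\ell/k)$. Jensen's inequality gives $E(N_\ell^*)\le2^\ell/k+2\log n$. Averaging over the labels and $\omega$, and summing over $\ell$, bounds the total distance by
\[
C\rho^2(pBn)^{1/2}\sum_{\ell:\,2^\ell<n}\Bigl(\frac{2^{\ell/2}}k+2^{-\ell/2}\log n\Bigr)
\le C\rho^2(pB)^{1/2}\Bigl(\frac nk+n^{1/2}\log n\Bigr).
\]
Since $k\le n^{1/5}$, the term $n/k$ dominates.
\end{proof}

\begin{proof}[Proof of \eqref{lower}]
The density $f_0$ and its rescaling by the factor $1+cn^{-1/2}$ both lie in $\F$. Their optimal bandwidths differ by that factor, and their Hellinger distance is $O(cn^{-1/2})$. For small $c$, the two-point method gives $\mathcal R(n,p,B)\ge c'n^{-1/2}$.

Define $k_*$ and $q$ as in Section \ref{sec:choos} and \eqref{q}, with $S=pB$. It remains to show that $\mathcal R(n,p,B)\ge cq$ when $q\ge n^{-1/2}$. Take $k=\lfloor k_*\rfloor$, which tends to infinity, and
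\[
\rho^2=\frac{c_1k}{nS_k^{1/2}}\le c_1k^{-2s}.
\]
Choose $c_1\le1/2$ so small that the distance in Lemma \ref{lem5} is at most $1/4$.

We have $c\rho\min(|\Theta_j|,1)\le|a_j|\le\rho|\Theta_j|$. So, with probability tending to one, $ck\rho^2\le\|a\|_2^2\le2k\rho^2$. On that event Lemma \ref{lem4} shows that $f_a\in\F$. It also shows that, at $\bar h=h_{n0}(f_0)$,
\[
\Psi_{f_a}(\bar h)\ge1+ck^4\rho^2-O(n^{-3/5})\ge1+c'q .
\]
By \eqref{psi}, $\log\{\bar h/h_{n0}(f_a)\}\ge2c_2q$ for a constant $c_2>0$.

Consider the test that rejects $f_0$ when $\log(\bar h/\hat h)>c_2q$. By Lemma \ref{lem5}, its two error probabilities sum to at least $3/4$. Hence there is $f\in\F$ for which $|\log(\hat h/h_{n0})|\ge c_2q$ with probability at least $1/3$. Since $q\le1$, this proves \eqref{lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Put $S=pB$ and $k=C_1S$, where $C_1$ is a large integer. If $k>n^{1/5}$ or $S^{7/2-2s}<n^{-1/2}$, then $S^{7/2-2s}$ is at most a constant times the first two terms of \eqref{rate}, and the result follows from \eqref{lower}. Assume that neither holds.

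Let $U,V\in\{-1,1\}^k$ consist of independent pairs of uniform signs, with correlation either $0$ or $\gamma=S^{-1/2}/8$. Put $\rho=k^{-s}$ and $a=\rho(U+V)/2$. By Lemma \ref{lem4}, $f_a\in\F$.

Let $n_1$ be a binomial variable with parameters $n$ and $1/2$, known to both parties. The first party draws $n_1$ observations from $f_{\rho U}$, and the second draws the remaining $n-n_1$ from $f_{\rho V}$. A random permutation of these data is a sample from $f_a$. By order invariance, the selector has the same output law on the unpermuted data. The parties can run it on those data with $2S$ bits. By Lemma \ref{lem3}, applied conditionally on $n_1$ and $\omega$, the output laws under the two priors are within distance $1/4$.

Under either prior the $a_j$ are independent, centred and bounded by $\rho$. For each $h\in\Hn$, the two prior means of $a^{\rm T}\Gamma_ha$ differ by
\[
\gamma\rho^2\,{\rm tr}(\Gamma_h)/2\ge c\gamma k^{4-2s}.
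\]
The standard deviations are at most $C\rho^2\{{\rm tr}(\Gamma_h^2)\}^{1/2}\le Ck^{7/2-2s}$. For large $C_1$, this is an arbitrarily small fraction of the difference.

By Lemma \ref{lem2}, $\Psi_{f_a}$ is at most $1/2$ at the left end of $\Hn$ and at least $2$ at the right end. So there is a nonrandom $\bar h\in\Hn$ at which its two prior means average to one. By Lemma \ref{lem4} and Chebyshev's inequality, $\Psi_{f_a}(\bar h)\ge1+cS^{7/2-2s}$ with probability at least $0.9$ under the correlated prior. Likewise, $\Psi_{f_a}(\bar h)\le1-cS^{7/2-2s}$ with probability at least $0.9$ under the independent prior.

By \eqref{psi}, on these two events $h_{n0}$ lies on opposite sides of $\bar h$, at relative distance at least $c'S^{7/2-2s}$. The test that compares $\hat h$ with $\bar h$ has error probabilities summing to at least $3/4$. Hence, for some $f\in\F$, the relative error is at least $c'S^{7/2-2s}$ with probability at least $1/4$.
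\end{proof}

\end{document}
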